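# Event-Free Fine-Tuning for Structured Sparsity Under Group Repartitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the groups of an $\ell_{p,1}$-regularized model are redefined, the trained weights must move to a new optimum. Li [2026] expresses this move by a Volterra integral equation, assuming that the sparsity pattern never changes and that an active-set Jacobian is nonsingular. We remove both assumptions for convex losses and every $1<p<\infty$. We construct a closed-form equation that has exactly one solution and needs no event detection. For every real-analytic convex loss, it ends at an exact optimum, even with rank-deficient data or overlapping groups. We also bound the cost of following it. For least squares with $d$ parameters in $G$ disjoint groups, accuracy $\varepsilon$ takes order $G^{1/2}(d/G)^{\alpha}\log(1/\varepsilon)$ linear systems, where $\alpha<1/3$ depends only on $p$. For $p\ne2$, this improves the $d^{1/2}$ count of interior-point methods by a power of the average group size. The analysis extends to logistic, Poisson and Gamma regression.

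## 1 Introduction

Group penalties select parameters in blocks [Yuan and Lin, 2006, Bach et al., 2012]. The blocks are a modeling choice, and they are often revised after a model has been fitted. One would then like to reach the new optimum from the old one, with a guarantee on the result and on the cost.

Li [2026] formulated this repartitioning problem and gave a continuation formula for it. The old penalty is deformed into the new one, and the displacement of the optimum is written as the integral of an explicit response (Theorems 3.7 and 3.8 and Corollary 3.11 there). The formula is proved for a fixed sparsity pattern and a nonsingular Jacobian. Changes of pattern are left to an event-detection procedure, for which no termination proof or step bound is given.

A fixed pattern is a strong requirement. If active groups have no zero entries, it forces the support to be a union of blocks of both partitions at once. Obtaining a good step bound raises a separate difficulty. For $p\neq 2$, the curvature of the $\ell_p$ norm degenerates at each zero coordinate, as well as at each zero group. Interior-point bounds accordingly pay for every coordinate.

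**Our Contributions.** First, for strongly convex losses, we prove that Li's integral identity survives arbitrary changes of the sparsity pattern (Theorem 3.1). Its equation can then have spurious solutions, however, and the identity can fail for rank-deficient data (Proposition 3.2). Second, we give a fine-tuning equation with neither defect (Theorem 3.4). It also accepts an inexact pretrained model and overlapping groups. Third, we bound the number of linear systems needed to follow this equation (Theorem 4.2). Put
$$\alpha=\frac{r-2}{3r-2},\qquad r=\max\Big\{p,\frac p{p-1}\Big\}.$$
For least squares our count is $G^{1/2}(d/G)^\alpha$ times a logarithm. With $p=4$ and $G=\sqrt d$, this is $d^{0.35}$ in place of $d^{0.5}$. To our knowledge, the bound is new even for training from scratch and for minimizing a sum of $p$-norms.

**Related Works.** Differential equations for regularized estimators were used by Zhou and Wu [2014] and Li and Gu [2022]. For $p=2$, Vaiter et al. [2012] prove local differentiability away from a transition set, and Mishkin and Pilanci [2022] prove path continuity under uniqueness.

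On the complexity side, self-concordant barriers give order $\sqrt d$ Newton steps, up to logarithms, for general $p$ [Nesterov and Nemirovskii, 1994, Xue and Ye, 2000]. For $p=2$ they give order $\sqrt G$ [Xue and Ye, 1997]. Bubeck et al. [2018] show that symmetric barriers for the $\ell_p$ ball, $p\ne2$, have nearly linear parameter, and they bypass this obstacle for a single norm by a homotopy. Adil et al. [2019] obtain the exponent $\alpha$ for a single norm, and Ene et al. [2025] obtain it with a simpler method. Jambulapati et al. [2022] give a version for overconstrained regression. Chen and Ye [2024] treat mixed norms with outer exponent at least two, which excludes the sparsity-inducing case. Our bound recovers the known exponents at $p=2$ and at $G=1$, and improves on $\sqrt d$ in between.

Several tools are borrowed. We use the variational form of a norm [Bach et al., 2012], a Newton homotopy [Allgower and Georg, 1990], and the idea of rounding $|v|^p$ near zero [Bubeck et al., 2018]. The local model with a quadratic and a $p$-th power term comes from Adil et al. [2019]. Lemma F.2 is a variant of their width reduction, in the primal–dual form of Ene et al. [2025]. The new ingredient is a convex potential that smooths groups and coordinates at different scales, so that the inner solver pays only for the average group size.

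## 2 Preliminaries

**Notation.** Fix $1<p<\infty$ and let $q=p/(p-1)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p$ and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

**Setup.** A group structure $\mathcal G=\{b_g\}$ is a family of disjoint subsets of $\{1,\dots,d\}$, and the remaining coordinates are unpenalized. Given a loss $f$ and $\lambda>0$, its objective is
$$F_{\mathcal G}(w)=f(w)+\lambda\sum_g c_g\|w_{b_g}\|_p,\qquad c_g=|b_g|^{1/q}.$$

### 2.1 Learning Objective & Repartitioning Setting

We are given a pretrained vector $w^0$, typically a minimizer $w^\star_{\mathcal G}$ of $F_{\mathcal G}$, and we seek a minimizer of $F_{\mathcal G'}$ for a new structure $\mathcal G'$. We allow the more general target
$$F(w)=f(w)+\sum_{g=1}^G\|y_g(w)\|_p,\qquad y_g(w)=A_gw-a_g\in\mathbb R^{d_g},\tag{1}$$
with $G\ge1$ and $N=\sum_gd_g$. Repartitioning is the case $y_g(w)=\lambda c'_gw_{b'_g}$, where $N\le d$. The form (1) also covers overlapping and hierarchical groups. Absolute and hinge losses fit it with one additional term of size one per sample.

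**Assumption 2.1 (Well-posedness).** *The function $f:\mathbb R^d\to\mathbb R$ is convex and $C^2$, and the set $\mathcal W^\star$ of minimizers of $F$ is nonempty.*

Write $F^\star=\min F$, and fix $L>0$ such that
$$\|\nabla f(w^0)\|_2+\sum_g\|A_gu\|_p\le L\qquad\text{whenever }\|u\|_2\le1.$$
For repartitioning from $w^0=w^\star_{\mathcal G}$, one can take $L=2\lambda d$. Indeed, both penalties are $\lambda d$-Lipschitz, and $-\nabla f(w^0)$ is a subgradient of the old one.

The next condition, familiar from Bach [2010], is used only for the complexity bound.

**Assumption 2.2 (Hessian Stability).** *For some $M\ge0$ and all $w,w'$, we have $\nabla^2f(w')\preceq e^{M\|w-w'\|_2}\nabla^2f(w)$.*

Convex quadratics satisfy it with $M=0$. A loss $\sum_i\ell_i(X_i^\top w)$ with $|\ell_i'''|\le\ell_i''$ satisfies it with $M=\max_i\|X_i\|_2$. This includes logistic regression, and Poisson and Gamma regression with the log link.

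## 3 Theory

We first determine how far the active-set formula extends, and then construct the new equation.

### 3.1 Active-set Dynamics

Label the blocks of $\mathcal G$ and $\mathcal G'$ by a common index set, allowing empty blocks. With time rescaled to $[0,1]$, the deformation of Li [2026] is $F_t=f+\Omega_t$, where
$$\Omega_t(w)=\lambda\sum_gc_g(t)\|D_g(t)w\|_p,$$
$$c_g(t)=(1-t)c_g+tc_g',\qquad D_g(t)=\operatorname{Diag}\big((1-t)\mathbf 1_{b_g}+t\mathbf 1_{b'_g}\big).$$
For $0<t<1$, restrict $F_t$ to the coordinates in $\mathcal A=\operatorname{supp}w$. Li's response is
$$\mathfrak R_{\rm act}(w,t)=[\nabla^2_{\mathcal A\mathcal A}F_t(w)]^{-1}\partial_t\nabla_{\mathcal A}F_t(w),$$
extended by zero outside $\mathcal A$.

**Theorem 3.1 (Identity Across Support Changes).** *Let $f$ be $C^2$ and strongly convex, and let $\mathcal G,\mathcal G'$ be arbitrary. The minimizer $w(t)$ of $F_t$ is absolutely continuous on $[0,1]$ and satisfies*
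$$w(t)=w^\star_{\mathcal G}-\int_0^t\mathfrak R_{\rm act}(w(t'),t')\,dt'.\tag{2}$$

No strict complementarity is needed, and several groups may change status together. The response nevertheless has two defects.

**Proposition 3.2 (Limits of the Active-set Response).** *For every $p$, moving one feature in dimension three can have either of the following effects.*

1. *For a strongly convex quadratic loss, (2) has a second solution, whose endpoint is not optimal.*
2. *For a rank-deficient quadratic loss, the minimizer is unique and the Jacobian is nonsingular at every $t\ne1/2$, but (2) is false at $t=1$.*

An equation that determines the optimum for general data therefore needs a different integrand.

### 3.2 Event-free Dynamics

We give each group a scale variable $\eta_g>0$ and work with $x=(w,\eta)\in\mathcal X=\mathbb R^d\times(0,\infty)^G$. Choose any $R>0$ and $\Gamma\ge G$, and set
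$$m=\max\{1,N/\Gamma\},\qquad \nu_g=\beta(1+d_g/m),\qquad s_0=\frac{\Gamma}{LR}.$$
The constant $\beta\ge1$ depends only on $p$ and is given in Appendix A. The initial state is $x^0=(w^0,\eta^0)$, with $\eta^0_g=\|y_g(w^0)\|_p+\nu_g/s_0$. We write $i\in g$ for the indices of the entries of $y_g$.

**Definition 3.3 (Two-scale Potential).** *Let*
$$\varphi(v)=\begin{cases}|v|^p+v^2/(3+v^2),&p\ge2,\\(1+v^2)^{p/2},&p<2.\end{cases}$$
*For $s>0$ and $i\in g$, put $v_i=(ms)^{1/p}\eta_g^{-1/q}y_i(w)$, and define*
$$E_s(x)=sf(w)+\frac{\Gamma}{2R^2}\|w-w^0\|_2^2+\sum_g\Big[\frac1{pm}\sum_{i\in g}\varphi(v_i)+\frac{s\eta_g}q-\nu_g\log\eta_g\Big].\tag{3}$$
*With $s(t)=s_0/(1-t)$, the event-free response is*
$$\mathfrak R(x,t)=[\nabla^2E_{s(t)}(x)]^{-1}\,\partial_t\nabla E_{s(t)}(x).$$

Each group receives a logarithmic barrier, while each coordinate is perturbed by at most $1/m$. The total weight of both kinds of smoothing is $O(\Gamma)$, however large the groups are.

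**Theorem 3.4 (Event-free Fine-tuning Equation).** *Under Assumption 2.1, the following hold for every $w^0$, $R>0$ and $\Gamma\ge G$.*

1. *The Hessian $\nabla^2E_s$ is positive definite throughout $\mathcal X$, and*
$$x(t)=x^0-\int_0^t\mathfrak R(x(t'),t')\,dt'\tag{4}$$
*has exactly one continuous solution $x=(w,\eta):[0,1)\to\mathcal X$.*
2. *This solution is bounded. With $\vartheta=\operatorname{dist}_2(w^0,\mathcal W^\star)/R$,*
$$F(w(t))-F^\star\le CLR(1+\vartheta^2)\frac{1-t}t\qquad(0<t<1).$$
3. *If $f$ is real analytic, the integral in (4) converges absolutely on $[0,1)$, and its $w$-component gives an exact optimum:*
$$w^0-\int_0^1\mathfrak R_w(x(t),t)\,dt\ \in\ \mathcal W^\star.$$
*Without analyticity, this inclusion holds with an improper integral whenever $\mathcal W^\star$ is a single point.*

The theorem imposes no condition on the support, the rank of the data, or the distance between the partitions. The quadratic, logistic, Poisson and Gamma losses above are all analytic.

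## 4 Algorithmic Solution

The solution of (4) at time $t$ is the minimizer, for $s=s(t)$, of
$$\widehat E_s(x)=E_s(x)-E_{s_0}(x^0)-\langle\nabla E_{s_0}(x^0),x-x^0\rangle-(s-s_0)F^\star.\tag{5}$$
The constant terms serve only the analysis, so the algorithm does not need $F^\star$.

We count positive definite linear systems of dimension $d+G$, in exact arithmetic. Their matrices have the form $H+B^\top DB$, with $D$ positive diagonal and $H,B$ as in Appendix A. For disjoint groups, such a matrix is the scaled loss Hessian plus a block-diagonal matrix.

**Lemma 4.1 (Descent Step).** *Suppose Assumptions 2.1 and 2.2 hold, $\Gamma\ge M^2R^2$, and $s\ge s_0$. There is a deterministic procedure* DESCEND *that uses one gradient and one Hessian of $f$ and at most $3m^\alpha+2$ linear systems. Given $x\in\mathcal X$, it either returns $x^+\in\mathcal X$ with $\widehat E_s(x^+)\le\widehat E_s(x)-c$, or correctly reports that $\widehat E_s(x)\le\min\widehat E_s+1$.*

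In the second case we call $x$ *centered*.

> **Algorithm 1** Event-Free Fine-Tuning
>
> **Input:** pretrained $w^0$, target (1), bounds $L,M,R$, accuracy $\varepsilon>0$.
>
> 1. Set $\Gamma\leftarrow G+M^2R^2$, $h\leftarrow\Gamma^{-1/2}$, $s\leftarrow s_0$, $x\leftarrow x^0$.
> 2. While $s<C_0s_0(2+LR/\varepsilon)^2$:
>    - set $s\leftarrow(1+h)s$;
>    - update $x$ by DESCEND until it is reported centered.
>
> **Output:** the $w$-component of $x$.

Here $C_0$ is a sufficiently large constant depending only on $p$.

**Theorem 4.2 (Fine-tuning Complexity).** *Suppose Assumptions 2.1 and 2.2 hold and $R\ge\operatorname{dist}_2(w^0,\mathcal W^\star)$. Algorithm 1 returns $w$ with $F(w)\le F^\star+\varepsilon$ after at most*
$$C\,\sqrt\Gamma\,\max\{1,N/\Gamma\}^{\alpha}\,\log\Big(2+\frac{LR}\varepsilon\Big),\qquad\Gamma=G+M^2R^2,$$
*linear systems. In particular, for a convex quadratic loss, repartitioning from $w^\star_{\mathcal G}$ into $G$ nonempty groups of arbitrary sizes takes at most*
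$$C\,G^{1/2}(d/G)^{\alpha}\log(2+\lambda dR/\varepsilon)$$
*linear systems.*

The count does not depend on the number of support changes. For quadratic losses, the data enter only through $R$, inside the logarithm. Valid radii are often explicit. If $f$ is $\mu$-strongly convex, $R=L/\mu$ works. If $f\ge0$ and $\mathcal G'$ penalizes every coordinate, then $F(w)\ge\lambda\|w\|_1$, so any positive $R\ge\|w^0\|_2+F(w^0)/\lambda$ works.

**Remark 4.3.** General-purpose solvers are the relevant worst-case benchmark, because one move can encode an entire training problem. Take $f(w,\omega)=\frac12\|Xw+a\omega y-y\|_2^2$ with $0<a\|y\|_2^2<\lambda$. While $\omega$ is unpenalized, $(0,1/a)$ is optimal. Now move $\omega$ into its own group. At any optimum the residual has norm at most $\|y\|_2$, so $|\partial_\omega f|<\lambda$ and $\omega=0$. What remains is an arbitrary group-regularized least-squares problem.

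## References

D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In *SODA*, 2019.

E. L. Allgower and K. Georg. *Numerical Continuation Methods: An Introduction*. Springer, 1990.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 4(1), 2012.

S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In *STOC*, 2018.

L. Chen and M. Ye. High-accuracy multicommodity flows via iterative refinement. In *ICALP*, 2024.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85, 1994.

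A. Ene, T. D. Nguyen, and A. Vladu. Improved $\ell_p$ regression via iteratively reweighted least squares. arXiv:2510.01729, 2025.

L. M. Graña Drummond and Y. Peterzil. The central path in smooth convex semidefinite programs. *Optimization*, 51(2), 2002.

A. Jambulapati, Y. P. Liu, and A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. In *STOC*, 2022.

D. Li. Efficient fine-tuning for structured sparsity under group repartitioning. In *NeurIPS*, 2026.

D. Li and B. Gu. Chunk dynamic updating for group Lasso with ODEs. In *AAAI*, 2022.

A. Mishkin and M. Pilanci. The solution path of the group Lasso. In *NeurIPS Workshop on Optimization for Machine Learning*, 2022.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

S. Vaiter, C. Deledalle, G. Peyré, J. Fadili, and C. Dossal. The degrees of freedom of the group Lasso for a general design. arXiv:1212.6478, 2012.

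G. Xue and Y. Ye. An efficient algorithm for minimizing a sum of Euclidean norms with applications. *SIAM Journal on Optimization*, 7(4), 1997.

G. Xue and Y. Ye. An efficient algorithm for minimizing a sum of $p$-norms. *SIAM Journal on Optimization*, 10(2), 2000.

M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society B*, 68(1), 2006.

H. Zhou and Y. Wu. A generic path algorithm for regularized statistical estimation. *Journal of the American Statistical Association*, 109, 2014.

# Appendix

Appendix A collects definitions and Appendix B discusses limitations. Appendices C–G prove the results in the order in which they were stated.

## A Formal Definitions

### A.1 The Kernel and the Constant $\beta$

Put $e(v)=\varphi(v)-|v|^p$ and $\chi(v)=v\varphi''(v)-(p-1)\varphi'(v)$. The kernel $\varphi$ is $C^2$ and has the following properties.

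- **(K1)** $0\le e\le1$, and $ve'(v)$ and $v^2e''(v)$ are bounded on $v\ne0$.
- **(K2)** $\varphi''(v)\asymp(1+|v|)^{p-2}$ and $|\varphi'(v)|\le C(1+|v|^{p-1})$.
- **(K3)** $J:=p^{-2}\sup_v\big(2\chi(v)^2/\varphi''(v)+|v\chi(v)|\big)$ is finite.

For $p\ge2$, we have $e'=6v/(3+v^2)^2$ and $e''=18(1-v^2)/(3+v^2)^3$. Thus $e''>0$ on $|v|<1$. On $|v|\ge1$ we have $e''\ge-1/6$ and $p(p-1)|v|^{p-2}\ge2$. Hence $\varphi''$ is continuous and positive. Also $\chi=ve''-(p-1)e'=O(|v|^{-3})$ at infinity. These facts give (K1)–(K3).

For $p<2$, properties (K2) and (K3) follow from
$$\varphi''=p(1+v^2)^{p/2-2}\big(1+(p-1)v^2\big),\qquad\chi=p(2-p)v(1+v^2)^{p/2-2}.$$
Subadditivity of $a\mapsto a^{p/2}$ gives $0\le e\le1$. The rest of (K1) is immediate on bounded sets. At infinity it holds because $e(v)$ is $|v|^{p-2}$ times an analytic function of $v^{-2}$.

We set $\beta=\max\{1,2J\}$. Since $N/m\le\Gamma$, we have $\nu:=\sum_g\nu_g\le2\beta\Gamma$.

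### A.2 The Local Model

Fix $s$ and $x=(w,\eta)$. For a direction $\delta=(\delta_w,\delta_\eta)$ and $i\in g$, put
$$\rho_g=\frac{(\delta_\eta)_g}{\eta_g},\qquad z_i=s^{1/p}\eta_g^{-1/q}\big((A_g\delta_w)_i-\rho_gy_i(w)\big),\qquad\tau_i=m^{-1/p}(1+|v_i|).$$
Define the matrix $B$ by $z=B\delta$, and the positive definite matrix $H$ by
$$\delta^\top H\delta=\delta_w^\top\big(s\nabla^2f(w)+\Gamma R^{-2}I\big)\delta_w+\sum_g\nu_g\rho_g^2.$$
The local model is
$$\mathcal M(\delta)=\delta^\top H\delta+\sum_i(\tau_i+|z_i|)^{p-2}z_i^2.$$
It satisfies $\mathcal M(\theta\delta)\le\theta^{\min\{p,2\}}\mathcal M(\delta)$ for $0\le\theta\le1$.

## B Limitations

We require convexity, so the stationarity statements of Li [2026] for nonconvex losses are not extended. The constants grow rapidly as $p\to1$ or $p\to\infty$. Theorem 4.2 counts linear systems in all variables. It makes no claim about bit complexity or about running time relative to active-set or inverse-maintenance methods. We report no experiments and prove no matching lower bound. Finally, the limit of (4) is an exact optimum, but finite iterates are generally not exactly sparse.

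## C Proof of Theorem 3.1

*Proof.* In this proof only, $C$ may depend on the whole instance. Let $\mu$ be the modulus of strong convexity. The path is bounded because $f(w(t))\le f(0)$. Adding the quadratic growth inequalities for $F_t$ and $F_{t'}$ gives
$$\mu\|w(t)-w(t')\|_2^2\le(\Omega_t-\Omega_{t'})(w(t'))-(\Omega_t-\Omega_{t'})(w(t)).\tag{6}$$
The right side is at most $C|t-t'|$, so $w$ is continuous on $[0,1]$.

Let $0<t<1$ and $y=D_g(t)w$. Then $(\dot D_gw)_i=\theta_iy_i$ with $\theta_i\in\{0,1/t,-1/(1-t)\}$, and
$$\partial_t\|D_g(t)w\|_p=\sum_i\theta_i|y_i|^p\|y\|_p^{1-p},$$
read as zero at $y=0$. Each function $|y_i|^p\|y\|_p^{1-p}$ is positively homogeneous of degree one and $C^1$ away from zero, hence Lipschitz. So $\partial_t\Omega_t$ is Lipschitz in $w$ with constant $C/(t(1-t))$. By (6), the path is locally Lipschitz on $(0,1)$.

Each of the finitely many sets $T_{\mathcal A}=\{t:\operatorname{supp}w(t)=\mathcal A\}$ has at most countably many isolated points. Almost every $t$ is therefore both a point of differentiability and a non-isolated point of its own $T_{\mathcal A}$. Along $T_{\mathcal A}$ we have $w_{\mathcal A^c}=0$ and $\nabla_{\mathcal A}F_t(w(t))=0$, and this restricted gradient is $C^1$ near $(w_{\mathcal A}(t),t)$. Difference quotients along $T_{\mathcal A}$ give $\dot w=-\mathfrak R_{\rm act}(w,t)$.

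It remains to bound $\dot w$ near the endpoints. Let $P_g\succeq0$ be the Hessian of the $p$-norm on the nonzero entries of $y=D_gw$, omitting groups with $y=0$. Multiply the differentiated stationarity equation by $\dot w$. Since gradients of the norm are bounded,
$$\mu\|\dot w\|_2^2+\lambda\sum_gc_g(t)(D_g\dot w)^\top P_g(D_g\dot w+\dot D_gw)\le C\|\dot w\|_2.$$
We have $a^\top P_g(a+b)\ge-\frac14b^\top P_gb$ for all $a,b$. Moreover, $P_g\preceq(p-1)\|y\|_p^{1-p}\operatorname{Diag}(|y_i|^{p-2})$, so
$$(\dot D_gw)^\top P_g(\dot D_gw)\le(p-1)\sum_i\theta_i^2|y_i|\le\frac{(p-1)\|w\|_1}{t(1-t)}.$$
Hence $\|\dot w\|_2\le C/\sqrt{t(1-t)}$, which is integrable. Integrating on compact subintervals and using continuity at $0$ and $1$ proves the theorem. ∎

## D Proof of Proposition 3.2

*Proof.* Take $\lambda=1$, $\mathcal G=(\{1\},\{2,3\})$ and $\mathcal G'=(\{1,3\},\{2\})$. Put $b=2^{1/q}-1\in(0,1)$. In both examples every minimizer has $w_3=0$, where the penalty equals $(1+bt)|w_1|+(1+b-bt)|w_2|$. Let $\mathbf e_i$ denote the coordinate vectors.

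For the first claim, let $f(w)=\frac12\|w-(1+b/2)\mathbf e_2\|_2^2$. The old optimum is $0$ and the new one is $(b/2)\mathbf e_2$. Since $\mathfrak R_{\rm act}(0,t)=0$, the constant path also solves (2).

For the second, let $f(w)=\frac12(3-w_1-w_2)^2$. The unique minimizer is $(2-bt)\mathbf e_1$ for $t<1/2$ and $(2-b+bt)\mathbf e_2$ for $t>1/2$. The Jacobian is the scalar $1$, and the responses are $b\mathbf e_1$ and $-b\mathbf e_2$ respectively. At $t=1$, the right side of (2) is $(2-b/2)\mathbf e_1+(b/2)\mathbf e_2\ne2\mathbf e_2$. ∎

## E Proof of Theorem 3.4

### E.1 Convexity

Let $\Psi_g$ be the $g$-th bracket in (3). Fix a direction $\delta$, and write $\rho=\rho_g$ and $\xi_i=m^{1/p}z_i$. Along $x+\theta\delta$,
$$v_i(\theta)=v_i(1+\theta\rho)^{1/p}+\theta\xi_i(1+\theta\rho)^{-1/q}.\tag{7}$$
Thus $v_i'(0)=\xi_i+v_i\rho/p$ and $v_i''(0)=-2\xi_i\rho/q-v_i\rho^2/(pq)$. The chain rule and $p/q=p-1$ give
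$$\frac{d^2}{d\theta^2}\Big|_{0}\varphi(v_i(\theta))=\varphi''(v_i)\xi_i^2+\frac2p\chi(v_i)\xi_i\rho+\frac{v_i\chi(v_i)}{p^2}\rho^2.$$
By (K3), the last two terms together have absolute value at most $\frac12\varphi''(v_i)\xi_i^2+J\rho^2$. The logarithm in $\Psi_g$ contributes $\nu_g\rho^2$, and $Jd_g/(pm)\le\nu_g/2$. By (K2),
$$\delta^\top\nabla^2\Psi_g(x)\delta\ \asymp\ \nu_g\rho_g^2+\frac1m\sum_{i\in g}(1+|v_i|)^{p-2}\xi_i^2.\tag{8}$$
Together with the quadratic term in (3), this shows that $\nabla^2E_s\succ0$.

### E.2 Existence and Uniqueness

Define
$$U(x)=f(w)+\sum_g\Big[\frac{\|y_g(w)\|_p^p}{p\eta_g^{p-1}}+\frac{\eta_g}q\Big]-F^\star,\qquad e_s(x)=\frac1{pm}\sum_ie(v_i).$$
The function $U$ is convex, since perspectives of convex functions are convex. Young's inequality gives $U(x)\ge F(w)-F^\star\ge0$, and (K1) gives $0\le e_s\le\Gamma$. Put
$$\Lambda_s(x)=sU(x)-s_0U(x^0)+\frac\Gamma{2R^2}\|w-w^0\|_2^2-\langle\nabla E_{s_0}(x^0),x-x^0\rangle.$$
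Then
$$\widehat E_s(x)=\Lambda_s(x)+e_s(x)-e_{s_0}(x^0)-\sum_g\nu_g\log(\eta_g/\eta^0_g),\tag{9}$$
and consequently
$$\widehat E_s\ge\widehat E_{s_0}+(s-s_0)U-\Gamma.\tag{10}$$

The function $\widehat E_{s_0}$ has the unique minimizer $x^0$, with value zero, and tends to infinity at finite boundary points of $\mathcal X$. Extended by $+\infty$, it is a closed convex function with one nonempty bounded sublevel set. All its sublevel sets are therefore compact. By (10), every $\widehat E_s$ with $s\ge s_0$ has a minimizer $x_s=(w_s,\eta_s)$. This point is the unique solution of
$$\nabla E_s(x)=\nabla E_{s_0}(x^0).\tag{11}$$
By the implicit function theorem, $t\mapsto x_{s(t)}$ is $C^1$ and solves (4). Conversely, any continuous solution of (4) is $C^1$ and satisfies $\frac d{dt}\nabla E_{s(t)}(x(t))=0$. It therefore satisfies (11). This proves part 1.

### E.3 A Comparison Point

Let $w^\circ$ be the point of $\mathcal W^\star$ nearest to $w^0$. For $s\ge s_0$, let $x^\circ=(w^\circ,\eta^\circ)$ with $\eta_g^\circ=\|y_g(w^\circ)\|_p+\nu_g/s$. We claim that
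$$s_0U(x^0)+s_0\|\eta^\circ-\eta^0\|_1\le C\Gamma(1+\vartheta),\qquad\Lambda_s(x^\circ)\le C\Gamma(1+\vartheta^2).\tag{12}$$

If $\eta_g=\|y_g\|_p+a$ with $a>0$, the $g$-th bracket in $U$ is at most $\|y_g\|_p+a$. Hence $sU(x^\circ)\le\nu$. Convexity of $f$ gives $F(w^0)-F^\star\le LR\vartheta$, so $s_0U(x^0)\le\Gamma\vartheta+\nu$. The triangle inequality gives $s_0\|\eta^\circ-\eta^0\|_1\le\Gamma\vartheta+\nu$. This proves the first bound in (12).

At $x=x^0$ and $s=s_0$, we have $d_g\le m\nu_g\le ms\eta_g$ and $\sum_{i\in g}|v_i|^p\le ms\eta_g$. By (K2), both $\sum_{i\in g}|\varphi'(v_i)|^q$ and $\sum_{i\in g}|v_i\varphi'(v_i)|$ are then at most $Cms\eta_g$. Since
$$\frac{\partial\Psi_g}{\partial y_i}=\frac{s\,\varphi'(v_i)}{p\,(ms\eta_g)^{1/q}},\qquad\frac{\partial\Psi_g}{\partial\eta_g}=-\frac{\sum_{i\in g}v_i\varphi'(v_i)}{pqm\eta_g}+\frac sq-\frac{\nu_g}{\eta_g},$$
we obtain $\|\nabla_{y_g}\Psi_g\|_q+|\partial_{\eta_g}\Psi_g|\le Cs_0$ at this point. Therefore
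$$|\langle\nabla E_{s_0}(x^0),x^\circ-x^0\rangle|\le Cs_0\big(LR\vartheta+\|\eta^\circ-\eta^0\|_1\big)\le C\Gamma(1+\vartheta).$$
The quadratic term of $\Lambda_s(x^\circ)$ equals $\Gamma\vartheta^2/2$, which completes (12).

### E.4 Convergence

For any $x'=(w',\eta')\in\mathcal X$, let $\bar x=(x_s+x')/2$. Its scales are at least half those of $x_s$. By (9) and optimality of $x_s$, we get $\Lambda_s(x_s)\le\Lambda_s(\bar x)+\Gamma+\nu\log2$. Convexity of $U$ and the quadratic term in $\Lambda_s$ then yield
$$\Lambda_s(x_s)+\frac\Gamma{4R^2}\|w_s-w'\|_2^2\le\Lambda_s(x')+C\Gamma.$$
Apply this at parameter $s$ with $x'=x^\circ$, and at parameter $s_0$ with $x'=x_s$. Using $\Lambda_{s_0}(x^0)=0$, $\Lambda_s=\Lambda_{s_0}+(s-s_0)U$ and (12), we find
$$(s-s_0)U(x_s)+\frac\Gamma{4R^2}\|w_s-w^0\|_2^2\le C\Gamma(1+\vartheta^2).$$
Since $s(t)-s_0=s_0t/(1-t)$, this gives the rate in part 2. It also bounds $w_s$, and through $U(x_s)$ it bounds $\eta_s$ for $s\ge2s_0$. Continuity covers $[s_0,2s_0]$.

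By part 2, every cluster point of $w(t)$ as $t\to1$ is optimal. This proves part 3 when the optimum is unique.

For analytic $f$ we use a definability argument, as Graña Drummond and Peterzil [2002] do for central paths. Let $\mathbb R_{\rm an,exp}$ be the real field expanded by the exponential and by restrictions of analytic functions to compact boxes. This structure is o-minimal [van den Dries and Miller, 1994]. In an o-minimal structure, the domain of a definable real function on an interval splits into finitely many points and intervals on which the function is monotone [van den Dries, 1998, Chapter 3].

Restrict $\nabla f$ to a compact box containing $w([0,1))$. Equation (11) then defines the path $x(t)$ in $\mathbb R_{\rm an,exp}$. Each coordinate is bounded and, near $t=1$, monotone. Hence $\int_0^1\|\dot x\|_2\,dt<\infty$, and $w(t)$ converges to an optimum. ∎

## F Proof of Lemma 4.1

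### F.1 Accuracy of the Local Model

**Lemma F.1.** *There are $c_1,c_2>0$, depending only on $p$, such that $\mathcal M(\delta)\le1/4$ implies $x+\delta\in\mathcal X$ and*
$$c_1\mathcal M(\delta)\le\widehat E_s(x+\delta)-\widehat E_s(x)-\langle\nabla\widehat E_s(x),\delta\rangle\le c_2\mathcal M(\delta).$$

*Proof.* The hypothesis gives $|\rho_g|\le1/2$ and $M\|\delta_w\|_2\le1/2$. The middle expression equals $\int_0^1(1-\theta)\,\delta^\top\nabla^2E_s(x+\theta\delta)\delta\,d\theta$. Assumption 2.2 handles the loss term.

For the group terms, drop the indices and put $\kappa=1+\theta\rho\in[1/2,3/2]$. By (7) and the definition of $\xi$, at $x+\theta\delta$ the quantities $\rho,\xi,v$ become
$$\rho/\kappa,\qquad\xi\kappa^{-1-1/q},\qquad\kappa^{1/p}(v+\theta\xi/\kappa).$$
Let $Z=1+|v|+|\xi|$, so that $Z^{p-2}\xi^2/m=(\tau+|z|)^{p-2}z^2$. In view of (8), it suffices to show that
$$\int_0^1(1-\theta)Y(\theta)^{p-2}\,d\theta\asymp1,\qquad Y(\theta)=\frac{1+|v+\theta\xi/\kappa|}Z.$$

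Clearly $Y\le2$. We claim that $\{\theta:Y\le a\}$ has measure at most $27a$ for every $a>0$. If $|\xi|\le Z/6$, then $Y\ge1/2$ and the claim is immediate. Otherwise, $Y\le a$ confines $\theta/\kappa$ to an interval of length $12a$, and $\frac d{d\theta}(\theta/\kappa)=\kappa^{-2}\ge4/9$.

For $p\ge2$, the upper bound follows from $Y\le2$. The lower bound holds because $Y\ge1/108$ on at least half of $[0,1/2]$. For $p<2$, the lower bound follows from $Y\le2$. The upper bound follows from the measure estimate, since $p-2>-1$. ∎

### F.2 Reweighting

Let $r>2$. Let $Q\ge0$ be a convex quadratic function on a nonempty affine subspace $\mathcal Y$ of a Euclidean space, and let $z(\cdot)$ be a linear map into $\mathbb R^N$. Suppose $\sigma_i\ge\sigma_0:=m^{-(r-2)/r}$ for all $i$. For $u\in\mathbb R^N_{\ge0}$, put
$$\omega_i=\sigma_i+u_i^{r-2},\qquad\mathcal E(u)=\min_{\zeta\in\mathcal Y}\Big\{Q(\zeta)+\sum_i\omega_iz_i(\zeta)^2\Big\}.$$

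**Lemma F.2.** *With at most $3m^{(r-2)/(3r-2)}+2$ such minimizations, one finds either*

- *(a) $\zeta\in\mathcal Y$ with $Q(\zeta)+\sum_i\sigma_iz_i(\zeta)^2\le2$ and $\|z(\zeta)\|_r\le r2^r$, or*
- *(b) $u\ge0$ with $\|u\|_r\le1$ and $\mathcal E(u)>2$.*

*Proof.* Start with $u=0$ and a budget $a_*=1/(r2^r)<1/8$. In each round, compute a minimizer $\zeta$ and $z=z(\zeta)$. If $\mathcal E(u)>2$, return $u$. Otherwise, let $a$ be the smaller of $\|z\|_r^{-r/(r-1)}$ and the unspent budget, spend $a$, and replace $u$ by $u+a|z|$. When the budget is exhausted, return the average of the minimizers with weights $a/a_*$.

We first show that $\|u\|_r\le1$ throughout. If this holds before an update, Cauchy–Schwarz gives $\sum_iu_i^{r-1}|z_i|\le\|u\|_r^{r/2}\mathcal E(u)^{1/2}\le\sqrt2$. So the update increases $\|u\|_r^r$ by at most
$$r2^{r-2}\Big(a\sum_iu_i^{r-1}|z_i|+a^r\|z\|_r^r\Big)\le r2^ra=a/a_*.$$
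The claim follows by induction. A returned average $\bar\zeta$ satisfies $|z(\bar\zeta)|\le u/a_*$, and convexity gives the other inequality in (a).

It remains to count the rounds. In any round but the last, $a^{r-1}\|z\|_r^r=1$. Let $W=\{i:(a|z_i|)^{r-2}\ge2\omega_i\}$. Then
$$a^{r-1}\sum_{i\notin W}|z_i|^r\le2a\sum_i\omega_iz_i^2\le4a\le\tfrac12,$$
so $\|z_W\|_2^2\ge\|z_W\|_r^2\ge\frac12a^{-2(r-1)/r}$.

The update at least doubles $\omega_i$ on $W$ and decreases no weight. At any $\zeta'\in\mathcal Y$, with $z'=z(\zeta')$, the new objective is therefore at least
$$\mathcal E(u)+\sum_i\omega_i(z_i'-z_i)^2+\sum_{i\in W}\omega_iz_i'^2\ \ge\ \mathcal E(u)+\frac12\sum_{i\in W}\omega_iz_i^2.$$
Thus $\mathcal E$ increases by at least $\frac{\sigma_0}4a^{-2(r-1)/r}$.

If there are at least $n+2$ rounds, the energies of the first $n+1$ lie in $[0,2]$. Hence $\sum_{k\le n}a_k^{-2(r-1)/r}\le8/\sigma_0$, while $\sum_{k\le n}a_k\le1$. Jensen's inequality gives $n^{(3r-2)/r}\le8/\sigma_0$, so $n\le3m^{(r-2)/(3r-2)}$. ∎

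### F.3 The Procedure DESCEND

Put $\gamma=\min\{1,c_1/4\}$ and $\ell=-\nabla\widehat E_s(x)/\gamma$. If $\ell=0$, report that $x$ is centered.

Suppose that $x$ is not centered. We claim that some $\delta^*$ satisfies
$$\langle\ell,\delta^*\rangle=1,\qquad\mathcal M(\delta^*)\le1.\tag{13}$$
Let $\delta=x_s-x$. If $\mathcal M(\delta)\le1/4$, convexity gives $-\langle\nabla\widehat E_s(x),\delta\rangle>1$. Otherwise, shorten $\delta$ until $\mathcal M(\delta)=1/4$. Then $\widehat E_s(x+\delta)\le\widehat E_s(x)$, and Lemma F.1 gives $-\langle\nabla\widehat E_s(x),\delta\rangle\ge c_1/4$. In both cases, scaling down gives (13). Write $z^*=B\delta^*$.

Assuming (13), we now compute $\delta$ with
$$\langle\ell,\delta\rangle=1,\qquad\mathcal M(\delta)\le C_3,\tag{14}$$
where $C_3$ depends only on $p$.

**Case $p=2$.** The model is quadratic, and one linear system minimizes it on $\langle\ell,\delta\rangle=1$.

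**Case $p>2$.** Apply Lemma F.2 with $r=p$, $\mathcal Y=\{\delta:\langle\ell,\delta\rangle=1\}$, $Q(\delta)=\delta^\top H\delta$, $z=B\delta$ and $\sigma_i=\tau_i^{p-2}$. Each minimizer is a multiple of $(H+B^\top\operatorname{Diag}(\omega)B)^{-1}\ell$. For $\|u\|_p\le1$, Hölder's inequality gives
$$\mathcal E(u)\le\mathcal M(\delta^*)+\|u\|_p^{p-2}\|z^*\|_p^2\le2.$$
So outcome (a) occurs. It implies (14), because $(\tau+|z|)^{p-2}z^2\le2^{p-2}(\tau^{p-2}z^2+|z|^p)$.

**Case $p<2$.** Here
$$\tfrac12\min\{\tau^{p-2}z^2,|z|^p\}\le(\tau+|z|)^{p-2}z^2\le\min\{\tau^{p-2}z^2,|z|^p\}.\tag{15}$$
Put $\Theta=4+q2^{q+1}$. Apply Lemma F.2 with $r=q$, $\mathcal Y=\mathbb R^N$, $z(\zeta)=\zeta$, $\sigma_i=\tau_i^{2-p}$ and
$$Q(\zeta)=(\Theta\ell-B^\top\zeta)^\top H^{-1}(\Theta\ell-B^\top\zeta).$$
The lower bound on $\sigma_i$ holds because $(2-p)/p=(q-2)/q$. With $S=H+B^\top\operatorname{Diag}(\omega)^{-1}B$, the normal equations show that the minimizer is $\Theta\operatorname{Diag}(\omega)^{-1}BS^{-1}\ell$ and that $\mathcal E(u)=\Theta^2\ell^\top S^{-1}\ell$.

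Outcome (a) is impossible. Indeed, split $\langle\zeta,z^*\rangle$ according to whether $|z_i^*|\le\tau_i$. Cauchy–Schwarz, Hölder and (15) would give
$$\Theta=\langle\Theta\ell-B^\top\zeta,\delta^*\rangle+\langle\zeta,z^*\rangle\le\sqrt2+2+2^{1/p}q2^q<\Theta.$$

So (b) occurs. Set $\delta=S^{-1}\ell/(\ell^\top S^{-1}\ell)$ and $z=B\delta$. Then $\langle\ell,\delta\rangle=1$ and
$$\delta^\top H\delta+\sum_iz_i^2/\omega_i\le\Theta^2/2.$$
The indices with $\sigma_i\ge u_i^{q-2}$ satisfy $\sum\tau_i^{p-2}z_i^2\le\Theta^2$. Over the remaining indices, Hölder's inequality and $(q-2)p/(2-p)=q$ give
$$\sum|z_i|^p\le\Big(\sum z_i^2u_i^{2-q}\Big)^{p/2}\Big(\sum u_i^q\Big)^{1-p/2}\le\Theta^p.$$
Now (15) gives (14).

The procedure DESCEND runs the appropriate computation, which uses at most $3m^\alpha+2$ systems whether or not (13) holds. If it obtains no $\delta$ satisfying (14), it reports that $x$ is centered, which is correct by the above. Otherwise it returns $x+\theta\delta$, where the constant $\theta\in(0,1]$ satisfies
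$$\theta^{\min\{p,2\}}C_3\le\min\{1/4,\ \theta\gamma/(2c_2)\}.$$
Such a $\theta$ exists because $p>1$. By Lemma F.1, the step lowers $\widehat E_s$ by at least $\theta\gamma/2$. ∎

## G Proof of Theorem 4.2

*Proof.* Here $\vartheta\le1$. Let $s_k=s_0(1+h)^k$, let $K$ be the number of stages, and put $T=s_K/s_0$. Then $T\asymp(2+LR/\varepsilon)^2$ and $K\le C\sqrt\Gamma\log T$. Write $\widehat E_k=\widehat E_{s_k}$ and $V_k=\min\widehat E_k$, so that $V_0=0$. Let $x^{(k)}$ be the iterate after stage $k$, with $x^{(0)}=x^0$. It satisfies $\widehat E_k(x^{(k)})\le V_k+1$.

**Growth of the minimum.** The comparison point of Appendix E.3 has $\eta_g^\circ\ge\nu_g/s$. By Jensen's inequality and (12),
$$\sum_g\nu_g\log\frac{\eta_g^0}{\eta_g^\circ}\le\nu\log\Big(1+\frac{s\|\eta^0-\eta^\circ\|_1}\nu\Big)\le C\Gamma\Big(1+\log\frac s{s_0}\Big).$$
The last step uses $\nu\le2\beta\Gamma$ and the monotonicity of $\nu\mapsto\nu\log(1+a/\nu)$ for $a\ge0$. Evaluating (9) at $x^\circ$ gives
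$$V_k\le C\Gamma(1+\log T)\qquad(0\le k\le K).\tag{16}$$

**Accuracy.** By (10), (16) and $\widehat E_0\ge0$, the output satisfies
$$F(w)-F^\star\le U(x^{(K)})\le\frac{V_K+1+\Gamma}{s_K-s_0}\le CLR\,\frac{1+\log T}{T-1}.$$
The constant here does not depend on $C_0$. The right side is therefore at most $\varepsilon$ once $C_0$ is large enough.

**Number of descent steps.** Put $\mathrm{gap}_k=\widehat E_k(x^{(k-1)})-V_k$ and $\Delta_k=V_k-V_{k-1}$. By Lemma 4.1, stage $k$ makes at most $1+C\,\mathrm{gap}_k$ calls to DESCEND. We bound the sum of the gaps.

By (K1), the first two derivatives of $e_s(x)$ in $\log s$ are at most $C\Gamma$ in absolute value, uniformly in $x$. Every other term of (9) is affine in $s$, with total slope $U(x)\ge0$. Since $s_{k+1}-s_k=(1+h)(s_k-s_{k-1})$ and $\Gamma h^2=1$, we obtain the pointwise bounds
$$\big|\widehat E_k-\widehat E_{k-1}-hs_{k-1}U\big|\le C\sqrt\Gamma,\tag{17}$$
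$$\widehat E_{k+1}\le(2+h)\widehat E_k-(1+h)\widehat E_{k-1}+C.\tag{18}$$

Evaluate (18) at $x^{(k)}$, where $\widehat E_k\le V_k+1$ and $\widehat E_{k-1}\ge V_{k-1}$. This gives
$$\mathrm{gap}_{k+1}\le(1+h)\Delta_k-\Delta_{k+1}+C\qquad(1\le k<K).$$
From (17) and (12), we get $\mathrm{gap}_1\le C\sqrt\Gamma-\Delta_1$. From (17) and $U\ge0$, we get $\Delta_K\ge-C\sqrt\Gamma$. Summing and using (16),
$$\sum_{k=1}^K\mathrm{gap}_k\le C\sqrt\Gamma+hV_{K-1}-\Delta_K+CK\le C\sqrt\Gamma\log T.$$
The algorithm therefore makes at most $C\sqrt\Gamma\log(2+LR/\varepsilon)$ calls, each using at most $3m^\alpha+2$ linear systems. The statement for quadratic losses follows by taking $M=0$, $N\le d$ and $L=2\lambda d$. ∎
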